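# The Parallel Complexity of Unambiguous Prioritized Repairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities among the conflicting facts of a database may single out one preferred repair. Kimelfeld, Livshits and Peterfreund showed that, under completion optimality, one can decide in polynomial time whether this happens. Their algorithm removes facts in successive strata, each depending on the previous ones. We ask when such a sequential process is unavoidable.

We answer this question for every fixed set of functional dependencies (FDs), where the priority is promised to be an acyclic relation between conflicting facts. The problem is first-order definable, NL-complete, CC-complete or P-complete, and a simple test on the FDs tells which. Here CC is the class of comparator circuits and stable marriage. Reading off the unique repair has the same classification. For transitive priorities the NL case becomes first-order, and the resulting trichotomy also holds under global optimality. We then go beyond FDs and prove that the problem is in CC for all claw-free conflict graphs, and even for all fork-free ones. For that, we place the lexicographically first maximal independent set of these graphs in CC, extending the theorem of Mayr and Subramanian on greedy matching.

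## 1 Introduction

A *repair* of a database that violates its functional dependencies (FDs) is a maximal consistent subset of its facts [1]. Staworko, Chomicki and Marcinkowski [17] use a priority relation between conflicting facts to select preferred repairs. Their *completion-optimal* repairs, or *c-repairs*, arise from scanning the facts in an order that respects the priority and keeping each fact that causes no violation.

Kimelfeld, Livshits and Peterfreund [11] studied *categoricity*, the problem of deciding whether there is exactly one preferred repair. They proved it intractable in general under Pareto and global optimality, and gave a polynomial-time algorithm for c-repairs. That algorithm accepts the top facts, rejects the facts they defeat, and repeats. It can take a linear number of rounds.

Polynomial time does not tell us whether cleaning can be delegated to a query engine or to a fast parallel algorithm. This paper therefore asks: *for which constraints is unambiguous cleaning inherently sequential?* We are not aware of earlier work on this question.

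For FDs we give a complete classification in data complexity (Theorem 5.1). For a single relation, the first applicable row of the following table gives the answer. A *chain* has left-hand sides that are ordered by inclusion. A *ladder* generalizes a chain by allowing two equivalent left-hand sides at each level.

| FDs, up to equivalence | Example | Arbitrary priority | Transitive priority |
|---|---|---|---|
| single FD | $A\to B$ | first-order | first-order |
| chain | $A\to B,\ AC\to D$ | NL-complete | first-order |
| ladder | $A\to B,\ B\to A$ | CC-complete | CC-complete |
| any other set | $A\to B,\ B\to C$ | P-complete | P-complete |

The class CC lies between NL and P, and it is conjectured to be incomparable with NC [5, 15]. The company-CEO schema of [11] falls in the third row, so its categoricity problem is equivalent to stable marriage. The last column also holds under global optimality (Theorem 7.1).

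We then consider pairwise conflicts that are given by an explicit graph. Suppose that inserting a fact into a consistent subinstance never forces more than two deletions. Equivalently, the conflict graph is *claw-free*. We prove that this alone places categoricity in CC, whereas allowing three deletions makes it P-complete. The upper bound extends to fork-free graphs (Theorem 6.1).

This second result is the more difficult one. It requires computing the lexicographically first maximal independent set of a claw-free graph with comparator circuits. That was known for line graphs [15], and to our knowledge it is new for claw-free graphs.

## 2 Preliminaries

### 2.1 Instances and Conflicts

A *schema* $\mathbf S$ consists of relation symbols $R$, each with a set $\Delta_R$ of FDs. The *closure* $\mathrm{cl}(X)$ of an attribute set $X$ consists of the attributes that $X$ determines, and $X$ is *closed* if $\mathrm{cl}(X)=X$.

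The *agree set* of two facts over $R$ is the set of attributes on which they coincide. The two facts violate $\Delta_R$, or *conflict*, exactly when their agree set is not closed. The *conflict graph* of an instance joins every two conflicting facts.

### 2.2 Graphs

We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. A *claw* is a vertex together with three pairwise nonadjacent neighbors. A *fork* is a claw with one edge subdivided once, and $P_4$ is the path on four vertices. A graph is *$H$-free* if it has no induced copy of $H$.

A *module* is a nonempty vertex set $M$ such that each outside vertex is adjacent to all of $M$ or to none of it. A graph with at least four vertices is *prime* if its only modules are the singletons and the whole vertex set.

Let the vertices of $G$ be linearly ordered. The *greedy set* $\mathrm{gr}(G)$, or lexicographically first maximal independent set, is the unique set $J$ such that, for every vertex $v$,

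$$v\in J\iff v\text{ has no earlier neighbor in }J. \tag{1}$$

For a vertex set $U$, we write $\mathrm{gr}(U)$ for the greedy set of the subgraph induced by $U$. Induction on the order gives the *prefix property*: if $U'\subseteq U$ contains all the vertices of $\mathrm{gr}(U)$ up to some position, then $\mathrm{gr}(U')$ and $\mathrm{gr}(U)$ agree up to that position. In particular, deleting rejected vertices changes nothing.

### 2.3 Preferred Repairs

A *priority* on a conflict graph $G$ is an acyclic relation $\succ$ that relates only neighbors. Its transitive closure is denoted $\succ^+$. Following [11], we call $\succ$ *transitive* if $f\succ^+g$ implies $f\succ g$ for all neighbors $f,g$. It is *total* if it relates every two neighbors. A *linear extension* is an order of the facts in which $f$ precedes $g$ whenever $f\succ g$.

The *c-repairs* of $(G,\succ)$ are exactly the greedy sets of $G$ under the linear extensions of $\succ$ ([17]; see [11, Theorem 4.1]). We use this as their definition.

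### 2.4 Complexity Classes

A *comparator gate* replaces the bits $(p,q)$ on two wires by $(p\wedge q,\ p\vee q)$. Wires cannot be duplicated. The class CC consists of the problems that are logspace reducible to evaluating a circuit of such gates.

We use the following facts from Cook, Filmus and Lê [5].

- We have $\mathrm{NL}\subseteq\mathrm{CC}\subseteq\mathrm P$, and evaluation stays in CC if negation gates are allowed.
- CC is closed under $\mathrm{AC}^0$ Turing reductions. The functions computable in CC (those of polynomial output length whose bits are decidable in CC) are closed under composition. Both statements also hold for NL.
- The following problem is CC-complete. Given an ordered bipartite graph, match each left vertex in turn to its first available neighbor, and decide whether a designated right vertex gets matched.

Completeness always refers to logspace many-one reductions.

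## 3 Categoricity and Cleaning

We call $(G,\succ)$ *categorical* if it has exactly one c-repair.

**Problem 3.1.** In *c-categoricity*, the goal is to decide whether a given $(G,\succ)$ is categorical. In *c-cleaning*, we are given a categorical $(G,\succ)$ and a fact, and the goal is to decide whether the fact belongs to the c-repair.

In c-categoricity$\langle\mathbf S\rangle$ and c-cleaning$\langle\mathbf S\rangle$, the schema $\mathbf S$ is fixed, and $G$ is given implicitly by an instance over $\mathbf S$. *First-order* means definable by a first-order query over the instance and $\succ$.

Conditions on the input, including the acyclicity of $\succ$, are promises. Algorithms need not verify them, and all our reductions respect them.

## 4 Preliminary Insights

### 4.1 From Greedy Sets to Categoricity

The first lemma recasts the criterion of [11, Theorem 6.5] without strata.

**Lemma 4.1.** *Let $J$ be a c-repair of $(G,\succ)$. Then $(G,\succ)$ is categorical if and only if every fact $f\notin J$ has a neighbor $g\in J$ with $g\succ^+f$.*

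*Proof.* If the condition holds, then $J$ satisfies (1) under every linear extension.

Conversely, suppose that $J$ is the only c-repair, and let $f\notin J$. Take a linear extension that lists first the facts $g$ with $g\succ^+f$, and then $f$. Its greedy set is $J$, so $f$ has an earlier neighbor in $J$. ∎

The relation $\succ^+$ is computable in NL. So is a linear extension, obtained by sorting the facts by their number of $\succ^+$-predecessors. This gives the following.

**Corollary 4.2.** *If greedy sets are computable in CC on a class of graphs, then c-categoricity and c-cleaning are in CC on that class.*

The next lemma gives reductions in the other direction.

**Lemma 4.3.** *Let $G$ be an ordered graph with a vertex $t$, and let $\succ$ direct every edge from its earlier end to its later end.*

1. *The priority $\succ$ is total and transitive, and $\mathrm{gr}(G)$ is the only c-repair.*
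2. *Add a vertex $t'$ that is adjacent only to $t$, without changing $\succ$. The priority remains transitive, and the result is categorical if and only if $t\notin\mathrm{gr}(G)$.*

*Proof.* Transitivity is immediate, and Part 1 follows from Lemma 4.1.

For Part 2, place $t'$ last. If $t\notin\mathrm{gr}(G)$, then the c-repair $\mathrm{gr}(G)\cup\{t'\}$ satisfies the condition of Lemma 4.1. Otherwise, the c-repair $\mathrm{gr}(G)$ violates that condition at $t'$. ∎

### 4.2 Modules

**Lemma 4.4.** *Suppose that greedy sets are computable in CC on a class $\mathcal C$. Then they are computable in CC on all graphs whose prime induced subgraphs belong to $\mathcal C$.*

*Proof.* Let $M_1,\dots,M_k$ be modules that partition a graph $G$, and let $r_i$ be the first vertex of $M_i$. Then

$$\mathrm{gr}(G)=\bigcup\{\mathrm{gr}(M_i)\mid r_i\in\mathrm{gr}(\{r_1,\dots,r_k\})\}.$$

To see this, note that the right side is independent. If $r_i$ is rejected, then an earlier selected $r_j$ is adjacent to all of $M_i$. If $r_i$ is selected, then each omitted vertex of $M_i$ has an earlier neighbor in $\mathrm{gr}(M_i)$. Hence (1) holds.

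The modular decomposition tree of $G$ is computable in logspace [10]. Its root is the vertex set and its leaves are the singletons. The children of each inner node partition it into modules, whose first vertices induce a complete, edgeless or prime graph.

Compute the greedy sets of all these induced graphs in parallel. By the displayed formula, $v\in\mathrm{gr}(G)$ if and only if, at every inner node containing $v$, the child containing $v$ is selected. ∎

## 5 Functional Dependencies

A set of FDs is a *ladder* if it is equivalent to a set

$$\{X_i\to Z_i,\ \ Y_i\to Z_i\mid i=1,\dots,k\}$$

in which $Z_{i-1}\subseteq X_i\cap Y_i$ and $X_i\cup Y_i\subseteq Z_i$ for all $i$, where $Z_0=\emptyset$. The two FDs with index $i$ form the $i$th *rung*.

It is a *chain* if we can also take $X_i=Y_i$ for all $i$. This matches the usual definition: for nested left-hand sides $L_1\subseteq\dots\subseteq L_k$, take $Z_i=\mathrm{cl}(L_i)$ and $X_i=L_i\cup Z_{i-1}$.

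**Theorem 5.1.** *Let $\mathbf S$ be a schema. The first applicable case below gives the complexity of both c-categoricity$\langle\mathbf S\rangle$ and c-cleaning$\langle\mathbf S\rangle$.*

1. *If every $\Delta_R$ is equivalent to a single (possibly trivial) FD, they are first-order.*
2. *If every $\Delta_R$ is a chain, they are NL-complete.*
3. *If every $\Delta_R$ is a ladder, they are CC-complete.*
4. *Otherwise, they are P-complete.*

### 5.1 Proof of the Upper Bounds

Membership in P is due to [11].

For a single FD $X\to Y$, conflicts and priorities stay within the blocks of facts that agree on $X$. In each block, the greedy set keeps the facts that agree on $Y$ with the first fact. That first fact can be any $\succ$-maximal fact of the block. Hence categoricity holds exactly when no two maximal facts conflict, and the c-repair then consists of the facts that conflict with no maximal fact. Both conditions are first-order.

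**Lemma 5.2.** *If every $\Delta_R$ is a ladder, then every prime induced subgraph of a conflict graph is claw-free. If every $\Delta_R$ is a chain, then every conflict graph is $P_4$-free.*

*Proof.* Let $U$ induce a prime graph. This graph is connected, so $U$ lies in one relation and contains a conflict. Let $i$ be the least index such that the facts of $U$ do not all agree on $Z_i$.

Consider two facts of $U$ that differ on $Z_i$. They satisfy the earlier rungs, since they agree on $Z_{i-1}$. They satisfy the later rungs, since they differ on those left-hand sides. So they conflict exactly when they agree on $X_i$ or on $Y_i$.

This condition depends only on their $Z_i$-values. The classes of equal $Z_i$-value are therefore proper modules, and hence singletons. Thus each neighborhood in $U$ is a union of two cliques, which excludes a claw.

If $X_i=Y_i$, then $U$ induces a disjoint union of cliques, which is not prime. So chains admit no prime induced subgraph at all, and $P_4$ is prime. ∎

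The upper bound for ladders now follows from Theorem 6.1 below. Only its classical special case is needed here, since the prime graphs in the proof are line graphs. For chains we use the following lemma.

**Lemma 5.3.** *Let $G$ be $P_4$-free. A fact $v$ is omitted by some c-repair if and only if it has a neighbor $u$ such that every $w\in N(u)$ with $w\succ^+u$ lies in $N(v)$.*

*Proof.* Given such a $u$, take a linear extension that lists first the $\succ^+$-predecessors of $u$, and then $u$. The greedy set contains $u$ or an earlier neighbor of $u$. In both cases it contains a neighbor of $v$.

Conversely, suppose that the greedy set $J$ of some linear extension omits $v$. Let $u$ be the first neighbor of $v$ in $J$. Suppose that some $w\in N(u)\setminus N(v)$ satisfies $w\succ^+u$. Then $w\notin J$, so $w$ has an earlier neighbor $u'\in J$. Since $u'$ precedes $u$, it is not adjacent to $v$. In particular $w\neq v$, and $u',w,u,v$ induce a $P_4$, a contradiction. ∎

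So for chains, the intersection $J^*$ of all c-repairs is first-order definable from the instance and the restriction of $\succ^+$ to neighbors. Categoricity holds exactly when every fact outside $J^*$ conflicts with a fact of $J^*$, and then $J^*$ is the c-repair. Both problems are therefore in NL.

### 5.2 Proof of Hardness

It suffices to consider one relation, with FD set $\Delta$, and to leave the others empty.

#### 5.2.1 Finding the Rungs

Let $\mathcal M(Z)$ be the family of minimal non-closed supersets of an attribute set $Z$. We repeatedly use the following consequence of minimality:

$$\text{if } X\in\mathcal M(Z)\text{ and }Z\subseteq W\subsetneq X,\text{ then }W\text{ is closed.} \tag{2}$$

**Algorithm** Rungs$(\Delta)$. Set $Z_0:=\emptyset$, and do the following for $i=1,2,\dots$

1. If $\mathcal M(Z_{i-1})$ is empty, return the rungs found so far.
2. If $\mathcal M(Z_{i-1})=\{X_i,Y_i\}$, possibly with $X_i=Y_i$, and $\mathrm{cl}(X_i)=\mathrm{cl}(Y_i)$, then set $Z_i:=\mathrm{cl}(X_i)$ and record this rung.
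3. In any other case, fail.

The algorithm terminates, since the sets $Z_i$ grow strictly.

**Lemma 5.4.** *If* Rungs *does not fail, then its output is equivalent to $\Delta$.*

*Proof.* Clearly $\Delta$ implies the output. Let $W$ be closed under the output, and let $i$ be the largest index with $Z_i\subseteq W$. If $W$ were not closed under $\Delta$, it would contain a member of $\mathcal M(Z_i)$, and hence also $Z_{i+1}$. So the two FD sets have the same closed sets. ∎

Consequently:

- if $\Delta$ is not a ladder, then Rungs fails;
- if $\Delta$ is not a chain, then some $\mathcal M(Z)$ has at least two members;
- if $\Delta$ is not equivalent to a single FD, then some $\mathcal M(Z)$ has at least two members or Rungs finds at least two rungs.

Since $\mathrm{NL}\subseteq\mathrm{CC}$, the next three lemmas complete the proof of Theorem 5.1. In their constructions, every unspecified value is *private*, meaning that it occurs in no other fact.

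#### 5.2.2 Two Rungs

**Lemma 5.5.** *If* Rungs *finds at least two rungs, then both problems are NL-hard.*

*Proof.* We have $X_1\subsetneq Z_1\subsetneq X_2$, where only $Z_1$ is closed. Given a directed acyclic graph with distinct nodes $s$ and $t$, we create the following facts.

- For each node $v$, a fact $f_v$ with value 0 on $Z_1$. The facts $f_s$ and $f_t$ have 0 on all of $X_2$.
- For each arc $e=(u,v)$, a fact $g_e$ with 0 on $X_1$ and 1 on $Z_1\setminus X_1$. We set $f_u\succ g_e\succ f_v$.

The conflicts are exactly the pairs $\{f_v,g_e\}$, for all $v$ and $e$, and the pair $\{f_s,f_t\}$.

Every linear extension begins with a node fact. Its greedy set therefore consists of all node facts except the later of $f_s$ and $f_t$. So the instance is categorical exactly when one of $s,t$ reaches the other. In that case, $f_s$ survives exactly when $s$ reaches $t$. Taking $t$ to be a sink gives NL-hardness of categoricity.

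For cleaning we use $\mathrm{NL}=\mathrm{coNL}$. From an input to an NL problem, construct two acyclic graphs that share only $s$ and $t$. In the first, $s$ is a source, $t$ is a sink, and $s$ reaches $t$ exactly on positive inputs. In the second, $t$ is a source, $s$ is a sink, and $t$ reaches $s$ exactly on negative inputs.

Exactly one of these two paths exists. Hence the union is acyclic and yields a categorical instance, in which $f_s$ survives exactly on positive inputs. ∎

#### 5.2.3 Two Minimal Sets

**Lemma 5.6.** *If some $\mathcal M(Z)$ contains distinct sets $X$ and $Y$, then both problems are CC-hard. This holds for transitive priorities and, in the case of cleaning, for total ones.*

*Proof.* Represent each edge $ab$ of a bipartite graph by a fact with 0 on $X\cap Y$, the left end $a$ on $X\setminus Y$, and the right end $b$ on $Y\setminus X$.

Two such facts have agree set $X$ if their edges share the left end, and $Y$ if they share the right end. Otherwise their agree set is $X\cap Y$, which is closed by (2). The conflict graph is thus the line graph. Under the lexicographic order of the edges, its greedy set is the matching of Section 2.4.

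Let $b$ be the designated right vertex. Add new vertices $a^*$ and $b^*$, and a last edge $t=a^*b$. Then $t$ is rejected exactly when $b$ was matched. The further edge $t'=a^*b^*$ meets only $t$. Now apply Lemma 4.3 and the closure of CC under complement. ∎

#### 5.2.4 Failure

Let $\sigma(G)$ be obtained from $G$ by subdividing every edge twice.

**Lemma 5.7.** *Suppose that* Rungs *fails. Given a graph $G$ of maximum degree at most three, one can construct in logspace an instance with conflict graph $\sigma(\sigma(G))$. Both problems are then P-hard, with priorities as in Lemma 5.6.*

*Proof.* Let $\mathcal M(Z)$ be the family on which the algorithm fails. There are two cases.

**Two members $X,Y$ have different closures.** By symmetry, assume that $Y\not\subseteq W$, where $W=\mathrm{cl}(X)$. For an arbitrary graph $H$, create a fact $f_v$ for each vertex $v$, and a fact $f_{v,e}$ for each edge $e$ at $v$.

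| Attributes | $f_v$ | $f_{v,e}$ |
|---|---|---|
| $X\cap Y$ | 0 | 0 |
| $X\setminus Y$ | $v$ | $v$ |
| $(W\cap Y)\setminus X$ | private | 0 |
| $W\setminus(X\cup Y)$ | private | $v$ |
| $Y\setminus W$ | private | $e$ |

The agree set of $f_v$ and $f_{v,e}$ is $X$. For $e=uv$, the agree set of $f_{u,e}$ and $f_{v,e}$ is $Y$. Every other agree set is $W$, $W\cap Y$ or $X\cap Y$. The first of these is a closure, and the other two are closed by (2). So the conflict graph is $\sigma(H)$, and we take $H=\sigma(G)$.

**There are three members $X_1,X_2,X_3$.** Represent a triple $(x_1,x_2,x_3)$ by the fact whose value at attribute $A$ is the tuple $(x_i\mid A\notin X_i)$. If two triples differ exactly in the coordinates of a nonempty set $D$, then their agree set is $\bigcap_{i\in D}X_i$. By (2), they conflict exactly when $|D|=1$.

Let $H=\sigma(G)$. Give each ordered pair $(p,q)$ of neighbors in $H$ a label $d(p,q)\in\{1,2,3\}$, such that the labels leaving each vertex are distinct and $d(p,q)\ne d(q,p)$. To do so, first choose the labels leaving the vertices of $G$. Each subdivided edge then requires a proper 3-coloring of a path on six nodes with prescribed end colors, and such a coloring always exists.

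Use the triples $(p,p,p)$ for the vertices $p$ of $H$. For each ordered pair $(p,q)$ of neighbors, also use the triple $x_{pq}$ obtained from $(p,p,p)$ by writing $q$ in coordinate $d(p,q)$. Then $x_{pq}$ differs in exactly one coordinate from $(p,p,p)$, and in exactly one from $x_{qp}$.

There are no other conflicts. Indeed, $x_{pq}$ agrees in two coordinates with no other constant triple, and it differs in two coordinates from $x_{pq'}$ when $q'\neq q$. Suppose that it agrees in two coordinates with $x_{p'q'}$, where $p'\neq p$. The two common values are distinct, since only $p$ repeats in the first triple and only $p'$ in the second. This forces $\{p,q\}=\{p',q'\}$. So the conflict graph is again $\sigma(H)$.

**Hardness.** Deciding whether $t\in\mathrm{gr}(G)$ is P-complete [4], even for maximum degree three [16]. We also need $t$ to have small degree, so we give a reduction from the general case.

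Replace each vertex $v$ with neighbors $u_1<\dots<u_d$ by a path $v^0,\dots,v^{2d}$, placed consecutively at the position of $v$. Attach the edge towards $u_i$ at $v^{2i-2}$. Suppose that $v$ has $r$ earlier neighbors. By induction on the order, for every $j\ge r$, the vertex $v^{2j}$ is selected exactly when $v$ was. So we may assume that the maximum degree is at most three and that $t$ has degree at most one.

The operation $\sigma$ also preserves the status of the original vertices. When an edge with $u<v$ becomes the path $u,p,q,v$, place $p$ and then $q$ between $u$ and the next original vertex. Then $q$ is selected exactly when $u$ is.

Finally, let $G'$ be $G$ with a pendant edge at $t$. Then $\sigma(\sigma(G'))$ contains, as an induced subgraph, $\sigma(\sigma(G))$ with one pendant vertex at $t$. Restrict the instance for $G'$ accordingly and apply Lemma 4.3. ∎

**Comment 5.8.** Rungs determines the case of Theorem 5.1, with no complexity assumption.

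- If it fails, then $\sigma(\sigma(K_{1,3}))$ is a conflict graph. This graph is prime and has a claw, so $\Delta$ is not a ladder.
- If it meets two minimal sets, then $P_4$ is a conflict graph, so $\Delta$ is not a chain.
- If it finds two rungs, then a triangle with a pendant vertex is a conflict graph. This is impossible for a single FD, whose blocks are complete multipartite.

**Example 5.9.** Among the seven schemas of [11, Section 5.2.2], $\mathbf S^6$ is NL-complete, $\mathbf S^0$ and $\mathbf S^2$ are CC-complete, and the other four are P-complete.

## 6 Conflict Graphs

We now assume that the conflict graph is given explicitly.

**Theorem 6.1.** *Consider the graphs whose prime induced subgraphs are all fork-free. On these graphs, greedy sets are computable in CC, and c-categoricity and c-cleaning are CC-complete. The same holds on the fork-free graphs and on the claw-free graphs.*

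Hardness follows from the proof of Lemma 5.6, since line graphs are claw-free. By Corollary 4.2, it remains to compute greedy sets. Until Section 6.4, $G$ is an ordered claw-free graph.

### 6.1 Notation

In a line graph, greedy matching needs one bit for each vertex of the underlying graph, recording whether that vertex is still free. We look for cliques of $G$ that can play the role of these vertices.

For a vertex $v$, consider the graph whose edges are the nonadjacent pairs in $N(v)$, and whose vertices are the members of these pairs. We call $v$ *rigid* if this graph is connected or empty. A *hub* is a maximal clique $K$ such that, for every $v\in K$, the vertex $v$ is rigid and $N(v)\setminus K$ is a (possibly empty) clique. Hubs are essentially the articulation cliques of Faenza, Oriolo and Stauffer [8].

Let $G^\circ$ be obtained from $G$ by deleting every edge that lies in a hub. A *piece* is the vertex set of a connected component of $G^\circ$. A vertex is *shared* if it lies in two hubs. The following lemma is proved in the appendix.

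**Lemma 6.2.** *Every claw-free graph has the following properties.*

1. *Each vertex lies in at most two hubs. If $v$ lies in distinct hubs $K$ and $K'$, then $N[v]=K\cup K'$, so $\{v\}$ is a piece. Hubs and pieces are computable in NL.*
2. *Each piece meets at most two hubs.*
3. *Let $C$ be a connected induced subgraph that meets no hub. Then no breadth-first layer of $C$ contains more than 72 pairwise nonadjacent vertices.*

**Lemma 6.3.** *If $U$ is contained in a piece, then $\mathrm{gr}(U)$ is computable in NL.*

*Proof.* Remove from $U$ the vertices of the at most two hubs that it meets. Compute breadth-first layers for each remaining component, and list the layers component by component.

A nondeterministic machine guesses and stores at most one selected vertex from each of these hubs. It then scans the layers, guessing at most 72 selected vertices in each and remembering three consecutive layers.

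Condition (1) for a vertex in a layer involves only that layer, the adjacent ones and the hubs. For a vertex $v$ of a hub $K$, the neighbors in the layers belong to the clique $N(v)\setminus K$, so they lie in two consecutive layers. Hence the machine can check (1) for every vertex of $U$.

Exactly one guessed set passes these checks, namely $\mathrm{gr}(U)$. So both membership and nonmembership are in NL. ∎

### 6.2 Algorithm

The idea is that a piece interacts with the rest of the graph at most twice. It first tries to take one of its hubs. Depending on the outcome, it may later try to take the other. Both continuations can be computed in advance.

**Algorithm** ClawFreeGreedy$(G)$

1. Compute the hubs and the pieces.
2. Do the following for each piece $P$ that is not a shared vertex and for which $\mathrm{gr}(P)$ meets a hub. Let $u$ be the first vertex of $\mathrm{gr}(P)$ that lies in a hub, and call this hub $K$. Put $P_1=P$ and $P_0=P\setminus K$. If $P$ meets a second hub $K'$, then for $y\in\{0,1\}$ let $w_y$ be the vertex of $\mathrm{gr}(P_y)\cap K'$, if there is one.
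3. Initialize a bit $h_K:=1$ for each hub $K$. Execute the following instructions in the order of their vertices.
   - At a vertex shared by $K$ and $K'$: $\ (h_K,h_{K'}):=(h_K\wedge\neg h_{K'},\ h_{K'}\wedge\neg h_K)$.
   - At the vertex $u$ of a piece $P$: $\ (y_P,h_K):=(h_K,0)$.
   - At its vertex $w_1$: $\ h_{K'}:=h_{K'}\wedge\neg y_P$.
   - At its vertex $w_0$: $\ h_{K'}:=h_{K'}\wedge y_P$.
4. Let $B$ consist of the vertices $v$ that lie in a hub whose bit is 0 just before the position of $v$.
5. Return the union of the sets $\mathrm{gr}(P\setminus B)$ over all pieces $P$.

By the prefix property, $\mathrm{gr}(P_0)$ and $\mathrm{gr}(P_1)$ agree before $u$, and they contain no hub vertex there. So $w_0$ and $w_1$ come after $u$, and $y_P$ is set before it is read.

### 6.3 Correctness

**Lemma 6.4.** *The algorithm returns $\mathrm{gr}(G)$.*

*Proof.* Let $J=\mathrm{gr}(G)$. Call a vertex *blocked* if it lies in a hub together with an earlier vertex of $J$, and let $B^*$ be the set of blocked vertices.

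Blocked vertices are not in $J$. An unblocked vertex outside $J$ has an earlier neighbor in $J$ along an edge of $G^\circ$, and hence in its own piece. By (1),

$$J\cap P=\mathrm{gr}(P\setminus B^*)\quad\text{for every piece }P. \tag{3}$$

It thus suffices to prove $B=B^*$. For that, we determine which hub vertices belong to $J$.

A shared vertex is in $J$ exactly when it is unblocked, by Lemma 6.2(1). If $\mathrm{gr}(P)$ meets no hub, then none of its vertices is blocked, so $J\cap P=\mathrm{gr}(P)$ by (3).

Now let $P,u,K$ be as in Step 2. No vertex of $\mathrm{gr}(P)$ before $u$ is blocked. By (3) and the prefix property, $J\cap P$ has no hub vertex before $u$, and $u\in J$ exactly when $u$ is unblocked. In either case, all later vertices of $K$ are blocked. So $J\cap P\cap K\subseteq\{u\}$.

Let $y=1$ if $u\in J$, and $y=0$ otherwise. Then $J\cap P=\mathrm{gr}(P_y\setminus B^*)$, since for $y=0$ we have deleted only rejected vertices. The only vertex of $\mathrm{gr}(P_y)$ that can be blocked is $w_y$.

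If $w_y$ does not exist, then $J\cap P=\mathrm{gr}(P_y)$, which avoids the second hub. If it exists, then the argument used for $u$ applies again. It shows that $w_y\in J$ exactly when $w_y$ is unblocked, and that no other vertex of $P\cap K'$ is in $J$.

Step 3 makes exactly these selections. By induction on the order, $h_K=1$ holds precisely while $J$ has no vertex of $K$ so far, and $y_P=y$. Hence $B=B^*$. ∎

**Lemma 6.5.** *The algorithm can be implemented in CC.*

*Proof.* Steps 1, 2 and 5 are in NL by Lemmas 6.2 and 6.3. We turn Step 3 into a comparator circuit with negations.

For a shared vertex, negate $h_{K'}$, apply a comparator that puts the conjunction on $h_K$, and negate $h_{K'}$ again. For a vertex $u$, compare $h_K$ with a fresh wire $y_P=0$, putting the conjunction on $h_K$.

An instruction at $w_0$ or $w_1$ is one comparator, preceded in the case of $w_1$ by a negation. This destroys $y_P$, which matters only if both vertices exist. But after both instructions have been executed, $h_{K'}=0$ whatever $y_P$ was, because hub bits never return to 1. So the instruction executed second can be replaced by $h_{K'}:=0$, which is a comparator with a fresh zero wire.

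Step 4 evaluates polynomially many prefixes of this circuit. The claim follows from the closure properties of CC. ∎

### 6.4 Forks

We use a theorem of Lozin and Milanič [14], in the form stated in [6, Theorem 4]: *if $G$ is prime and fork-free and $x$ is a vertex of $G$, then every prime induced subgraph of $G-N[x]$ is claw-free.*

*Proof of Theorem 6.1.* Lemmas 6.4 and 6.5 handle claw-free graphs. Let $G$ be prime and fork-free, with first vertex $x$. Then $\mathrm{gr}(G)=\{x\}\cup\mathrm{gr}(G-N[x])$. This set is computable in CC, by the cited theorem and Lemma 4.4. A second application of Lemma 4.4 gives the general statement. ∎

**Corollary 6.6.** *Fix $d\geq 1$, and consider the conflict graphs in which no fact conflicts with more than $d$ mutually consistent facts. On these graphs, c-categoricity and c-cleaning are first-order for $d=1$, CC-complete for $d=2$, and P-complete for $d\ge3$.*

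*Proof.* For $d=1$ the graph is a disjoint union of cliques, and the argument for a single FD applies. The case $d=2$ is Theorem 6.1. The hard graphs in Lemma 5.7 have maximum degree three. ∎

## 7 Transitive Priority

A consistent subinstance $J$ is a *globally-optimal repair* if there is no other consistent $J'$ such that every fact of $J\setminus J'$ is $\succ$-dominated by a fact of $J'\setminus J$. The problem *g-categoricity* asks whether there is exactly one such repair. For transitive priorities, it coincides with c-categoricity [11, Theorem 7.6].

**Theorem 7.1.** *Restrict the input to transitive priorities. Then c-categoricity$\langle\mathbf S\rangle$, g-categoricity$\langle\mathbf S\rangle$ and c-cleaning$\langle\mathbf S\rangle$ are*

1. *first-order if every $\Delta_R$ is a chain;*
2. *CC-complete if every $\Delta_R$ is a ladder and some $\Delta_R$ is not a chain;*
3. *P-complete otherwise.*

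*For c-cleaning$\langle\mathbf S\rangle$, the same trichotomy holds for total priorities.*

*Proof.* The queries obtained from Lemma 5.3 use $\succ^+$ only between neighbors, where it now equals $\succ$. The other upper bounds are those of Theorem 5.1. The lower bounds are Lemmas 5.6 and 5.7. Finally, every total priority is transitive. ∎

## 8 Related Work

The closest earlier result is the polynomial-time algorithm of Kimelfeld et al. [11]. Bienvenu and Bourgaux [2] carried it over to knowledge bases. They also proved a P lower bound for their grounded semantics, which concerns a different problem.

Two of our boundaries have appeared elsewhere. Livshits and Kimelfeld [12] showed that repairs can be counted in polynomial time for chains, and that counting is #P-complete otherwise. Livshits, Kimelfeld and Roy [13] showed that a repair with the fewest deletions can be found in polynomial time if three simplifications eliminate all the FDs, and that the problem is APX-complete otherwise.

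The sets that these simplifications eliminate are exactly the ladders. Indeed, after an attribute set $Z$ has been removed, the minimal left-hand sides of nontrivial FDs are the sets $X\setminus Z$ with $X\in\mathcal M(Z)$. Their "common lhs" step leaves $\mathcal M$ unchanged, and their "consensus" and "lhs marriage" steps carry out Step 2 of Rungs. Thus, if $\mathrm{CC}\neq\mathrm P\neq\mathrm{NP}$, c-categoricity is P-complete precisely when minimum repairing is NP-hard.

Our encodings of graphs by facts follow the method of fact-wise reductions [9, 13]. In particular, the case analysis by minimal left-hand sides and the encoding of triples follow [13].

For greedy sets, P-completeness is due to Cook [4], and in degree three to Miyano [16]. Mayr and Subramanian [15] proved that greedy matching is CC-complete.

Claw-free graphs were decomposed into strips with at most two ends by Chudnovsky and Seymour [3], and algorithmically by Faenza et al. [8]. From the latter work we take articulation cliques, their connection with nets, and the plan of replacing strips by small gadgets. Lemma 6.2 is coarser than those structure theorems. It is proved from scratch, and it gives a decomposition computable in NL, which a polynomial-time algorithm would not supply. Modular decomposition goes back to Gallai [7], and its use for passing from claws to forks is due to Lozin and Milanič [14].

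## 9 Concluding Remarks

We classified c-categoricity and c-cleaning for all sets of FDs. For chains, one transitive closure followed by a first-order query suffices. For every other set of FDs, an NC algorithm would imply $\mathrm{CC}\subseteq\mathrm{NC}$, and outside the ladders it would imply $\mathrm P=\mathrm{NC}$. We also showed that the CC upper bound holds for all fork-free conflict graphs.

Our results concern pairwise conflicts, while the algorithm of [11] also handles hypergraphs. It would be interesting to classify constraints with larger conflicts, such as the cardinality bounds in the followers example of [11]. Another question is which forbidden induced subgraphs, besides the fork, place greedy sets in CC.

## Appendix A. Proofs for Section 6

This appendix proves Lemma 6.2. We write $x\sim y$ for adjacency. The phrase "by $(x;p,q,r)$" means that $p,q,r$ are distinct neighbors of $x$, so two of them must be adjacent.

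### A.1 Basic Lemmas

A *wide net* is an induced subgraph that consists of a clique $a_1,\dots,a_4$ and four pendant edges $a_ib_i$. A *long net* is an induced subgraph that consists of a triangle $a_1,a_2,a_3$ and three pendant paths $a_ib_ic_i$. In both cases, the vertices $a_i$ form the *center*.

**Lemma A.1.** *In a claw-free graph, the center of every wide or long net is contained in a hub.*

*Proof.* Let the center be $a_1,\dots,a_k$, where $k\in\{3,4\}$, and put $K=\bigcap_iN[a_i]$. No $b_i$ or $c_i$ belongs to $K$. We show that $K$ is a hub.

**(a)** *If $w\notin K$ and $w\sim a_i$, then $w\in N[b_i]$.* Choose $j$ with $w\notin N[a_j]$. If $w\neq b_i$, then $w\sim b_i$ by $(a_i;w,a_j,b_i)$.

It follows that a vertex outside $K$ that is adjacent to distinct $a_i$ and $a_j$ is adjacent to both $b_i$ and $b_j$. Hence no vertex outside $K$ has three neighbors in the center.

**(b)** *Each $v\in K$ is adjacent to at most one $b_i$.* If $v\sim b_i,b_j$ and $l$ is a third index, then $v\ne a_l$ and $(v;b_i,b_j,a_l)$ is a claw.

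**(c)** *$K$ is a maximal clique.* Suppose that distinct $v,v'\in K$ are nonadjacent. Then neither is in the center. By $(a_i;v,v',b_i)$, each $b_i$ is adjacent to one of them, contradicting (b). Maximality follows from the definition of $K$.

**(d)** *For $v\in K$, the set $N(v)\setminus K$ is a clique.* Suppose that it contains distinct nonadjacent $u$ and $u'$. Call an index $i$ *free* if $v\not\sim b_i$. By (b), at least $k-1$ indices are free.

For a free $i$ we have $v\ne a_i$, so $a_i$ is adjacent to $u$ or $u'$ by $(v;a_i,u,u')$. If $u\sim a_i,a_j$ for two free indices, then (a) gives the claw $(u;b_i,b_j,v)$. The same applies to $u'$. Hence at most two indices are free.

So the net is long, and after renaming,

$$v\sim b_1,\qquad v\not\sim b_2,b_3,\qquad u\sim a_2,\quad u\not\sim a_3,\qquad u'\sim a_3,\quad u'\not\sim a_2 .$$

Since $v\sim u,u'$, we have $u\neq b_2$ and $u'\neq b_3$. Thus (a) gives $u\sim b_2$ and $u'\sim b_3$. This situation is symmetric under exchanging $u$ with $u'$ and the index 2 with 3.

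If $x\in\{b_1,c_1\}$ is adjacent to $v$, then it is adjacent to both $u$ and $u'$, by $(v;x,u,a_3)$ and $(v;x,u',a_2)$. In particular, $b_1\sim u,u'$.

By $(b_1;u,u',c_1)$ and symmetry, assume $u\sim c_1$. Then $v\sim c_1$ by $(u;v,b_2,c_1)$. Therefore $c_1\sim u,u'$ and $v\ne a_1$, and the situation is symmetric again.

By $(v;a_1,u,u')$ and symmetry, assume $u\sim a_1$. Now $(u;a_1,b_2,c_1)$ is a claw, a contradiction.

**(e)** *Each $v\in K$ is rigid.* Put $M=N(v)\setminus K$. Every nonadjacent pair in $N(v)$ has one member in $M$ and one in $K$. By (a), every vertex of $M$ occurs in such a pair. So if $v$ is not rigid, some $w,w'\in M$ lie in different components of the graph of these pairs.

These two vertices have no common non-neighbor in $K$. So each of $a_1,a_2,a_3$ is adjacent to one of them, and we may assume $w\sim a_1,a_2$. By (a), $w\sim b_1,b_2$ and $w\not\sim a_3$. By $(w;v,b_1,b_2)$, we may assume $v\sim b_1$. Then $b_1\in M$ and $v\notin\{a_2,a_3\}$.

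The nonadjacent pairs $wa_3$, $a_3b_1$ and $b_1a_2$ place $a_3$, $b_1$ and $a_2$ in the component of $w$. Hence $w'\ne b_1$ and $w'\sim a_2,a_3$. By (a), $w'\sim b_2,b_3$, and by (d), $w'\sim b_1$. This is a claw at $w'$, a contradiction. ∎

The next lemma is a standard argument for connecting three vertices.

**Lemma A.2.** *Let $F$ be a connected claw-free graph with three distinct vertices $t_1,t_2,t_3$ of degree one, whose neighbors have degree two. Then $F$ contains a long net.*

*Proof.* Let $Q$ be a shortest path from $t_1$ to $t_2$. By the degree conditions, neither $t_3$ nor its neighbor lies on $Q$. Let $Q'$ be a shortest path from $t_3$ to a vertex $w$ that has a neighbor on $Q$. Then $w\ne t_3$, the two paths are disjoint, and no other vertex of $Q'$ has a neighbor on $Q$. Also, $w\not\sim t_1,t_2$.

If $w$ had two nonadjacent neighbors on $Q$, they would form a claw at $w$ with its predecessor on $Q'$. If it had only one neighbor on $Q$, that neighbor would be the center of a claw. So it has exactly two, and they are adjacent.

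Thus $Q\cup Q'$ induces a triangle with three pendant paths that end at $t_1,t_2,t_3$. Neither $t_i$ nor its neighbor lies in a triangle, so each of these paths has at least two edges. ∎

### A.2 Proof of Lemma 6.2(1)

Let $v$ lie in a hub $K$. Let $U$ consist of the vertices of $N[v]$ that are adjacent to all other vertices of $N[v]$. By maximality, $U\subseteq K$. If $U=N[v]$, then $K=U$ is the only hub at $v$.

Otherwise, the nonadjacent pairs form a connected bipartite graph on $N[v]\setminus U$, with sides $K\setminus U$ and $N[v]\setminus K$. A connected bipartite graph has a unique bipartition, say $\{S,S'\}$. So the only possible hubs at $v$ are $U\cup S$ and $U\cup S'$, and their union is $N[v]$.

These candidates can be computed and tested using reachability, and so can the components of $G^\circ$. ∎

### A.3 Proof of Lemma 6.2(2)

Suppose that a piece meets at least three hubs. By Part 1, each of its vertices lies in at most one hub. Choose a minimal subset $T$ of the piece that is connected in $G^\circ$ and meets at least three hubs.

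We first show that $T$ meets exactly three hubs, each in one vertex. If $p$ is not a cut vertex of $G^\circ[T]$, then $T\setminus\{p\}$ meets at most two hubs. So $T$ meets exactly three, and $p$ is the only vertex of $T$ in one of them. There are at least two non-cut vertices. Hence two of the hubs, $H_1$ and $H_2$, meet $T$ in one vertex each.

Let $H_3$ be the third hub, and let $p\in T\cap H_3$. The neighbors of $p$ in $G^\circ[T]$ lie outside $H_3$, so they are pairwise adjacent in $G$. No two of them share a hub, so they are pairwise adjacent in $G^\circ$ as well. Thus $p$ is not a cut vertex, and $T\cap H_3=\{p\}$.

Now form $G^+$ by adding, for $j=1,2,3$, a new path $z_jz'_jz''_j$, and joining $z_j$ to all of $H_j$. The graph $G^+$ is claw-free. Indeed, every new or changed neighborhood is a union of two cliques, by Part 1 and the definition of a hub.

Apply Lemma A.2 to the subgraph induced by $T$ and the nine new vertices, with $t_j=z''_j$. We obtain a long net. Each new vertex has at most one neighbor in $T$, so the center of this net lies in $T$. By Lemma A.1, the center is contained in a hub $K$ of $G^+$. No new vertex is adjacent to the whole center, so $K$ contains none of them.

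Then $K$ is also a hub of $G$. It is a maximal clique of $G$, and $N_G(v)\setminus K$ is a clique for every $v\in K$. A vertex of $K$ that lies in some $H_j$ is rigid in $G$, because $H_j$ is a hub. Every other vertex of $K$ has the same neighborhood in $G$ and in $G^+$, and so it is rigid too.

We have found a hub of $G$ that contains three vertices of $T$, a contradiction. ∎

### A.4 Proof of Lemma 6.2(3)

By Lemma A.1, $C$ contains neither a wide net nor a long net. Let $L_0,L_1,\dots$ be its breadth-first layers from some vertex. An independent set in $L_0$ or in $L_1$ has at most two vertices.

Let $S\subseteq L_d$ be independent, where $d\ge2$, and choose a *parent* (a neighbor in $L_{d-1}$) for each member of $S$. Every vertex of $L_{d-1}$ has a neighbor in $L_{d-2}$, so by claw-freeness it has at most one neighbor in $S$. Hence the parents are distinct, and each is adjacent in $S$ only to its own child.

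No four parents form a clique, since together with their children they would induce a wide net. Among any six vertices there is a triangle or an independent triple. So the graph induced by the parents, which has no claw and no $K_4$, has maximum degree at most five. It therefore has an independent set of size at least $|S|/6$.

Suppose that $|S|\ge73$. We obtain 13 independent parents in $L_{d-1}$, so $d-1\ge2$. Applying the argument to them gives three independent vertices in $L_{d-2}$, so $d-2\ge2$.

Take these three vertices, their children among the 13, the children of those in $S$, and all of $L_0\cup\dots\cup L_{d-3}$. The induced graph is connected. Its three vertices in $L_d$ have degree one, and their neighbors have degree two. By Lemma A.2 it contains a long net, a contradiction. ∎
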